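# Scarce Capacity and Backdoor Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *backdoor poisoning attack*, an adversary adds patched and mislabeled examples to a training set, so that the trained model errs on fresh inputs carrying the same patch. Manoj and Blum showed that excess capacity enables such attacks on empirical risk minimization (ERM). Their number of poisons is proportional to the VC dimension and independent of the number $n$ of clean examples. We determine how far this count can be improved for circuits of size about $K$.

For realizable labels and a typical target, the VC dimension can be replaced by the number of *spare* gates, and by nothing smaller, up to logarithmic factors. Excess capacity therefore makes the attack more expensive.

For noisy labels, we identify a quantity, the *price of capacity*, that takes the place of the VC dimension. On one explicit problem, the attack needs $\widetilde\Theta(K)$ poisons while $n$ is somewhat below $K$. Once $n$ is somewhat above $K$, polylogarithmically many poisons backdoor *every* ERM rule. The count then grows as $\widetilde\Theta(\sqrt{n/K})$, so no count works for all $n$. The upper bounds hold on average over size budgets in $(K,2K]$, and the lower bounds hold for every such budget.

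## 1 Introduction

How dangerous a backdoor attack is depends on how many examples the adversary must plant. Manoj and Blum [1, Theorem 9] gave a general answer for realizable problems. Suppose the class $\mathcal H$ can relabel the patched inputs without disturbing the clean ones, that is, it has nonzero *memorization capacity*. Then about $\mathsf{VC}(\mathcal H)/\varepsilon$ random poisons force any ERM to misclassify a $1-\varepsilon$ fraction of patched inputs, however large the clean sample is.

For a large model, this is a large number. By contrast, Souly et al. [2] found that roughly 250 documents backdoor language models with 600 million to 13 billion parameters.

The VC dimension appears for a reason. Consider a classifier trained on a hundred poisoned images that share a black corner. It can fit them by learning the rule "a black corner means label 1", or by storing the hundred images. If it has room to spare, both choices have the same training loss, and only the first is a backdoor.

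Now suppose the clean data contain more noisy labels than the model can fit. Room spent on storing poisons could have been spent on those labels, so we expect the cheap rule to win. This does not yet give a proof. An optimal network might have many degrees of freedom that are invisible on clean inputs, and these could store the poisons at no cost. We show that they cannot, because a small change to the input wiring would let the network use the same degrees of freedom on the clean data.

### 1.1 Main Contributions

**Realizable Labels.** If a typical target leaves $w$ gates unused, then $\widetilde\Theta(w)$ poisons are necessary and sufficient for large $n$ (Theorem 3). This can be exponentially smaller than the VC dimension.

**The Price of Capacity.** For families closed under two simple edits, and data with a noisy region, we bound the number of poisons by the slope of the optimal training loss as a function of model size (Theorem 7). With squared loss, any positive noise rate suffices.

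**A Matching Lower Bound.** We give one problem with nonzero memorization capacity whose poison count under the 0–1 loss is as follows, for constant $\varepsilon$ (Theorem 10).

| Clean sample size | Poisons needed to backdoor every ERM |
|---|---|
| $n\lesssim K/\log K$ | $\widetilde\Theta(K)$ |
| $n$ a large constant times $K\log K$ | $O(\log^2K)$ |
| $K\log K\lesssim n\le \mathsf{poly}(K)$ | $\widetilde\Theta(\sqrt{n/K})$ |

The lower bound in the last row holds for arbitrarily large $n$. So the count of [1] is essentially tight for small samples, exponentially too large near $n\approx K$, and too small for $n\gg K^3$.

**Organization.** Section 2 gives the framework, the realizable warmup and the general upper bound. Section 3 gives the matching example. Section 4 discusses related works, and Section 5 concludes. All proofs are in Appendix A.

## 2 Backdoor Attacks and the Price of Capacity

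### 2.1 Problem Setting

**Notation.** An input $x=(a,z)$ consists of a *header* $a\in\{0,1\}^\ell$, such as the corner of an image, and a *content* $z\in\mathcal Z$. Labels lie in $\{0,1\}$. Hypotheses take values in a finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$, and they predict 1 when their value exceeds $1/2$. We use the unnormalized loss
$$\mathsf{loss}(h,S)=\sum_{(x,y)\in S}(h(x)-y)^2 .$$
For $\mathcal Y=\{0,1\}$, this counts mistakes. We write $S_W$ for the examples of $S$ whose inputs lie in $W$.

**Assumptions.** The learner uses a member of a nested family of finite classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. Its budget $k$ lies in $\{K+1,\dots,2K\}$ for a large even $K$, and $\mathsf{avg}_k$ denotes the average over this range. By Markov's inequality, a bound on $\mathsf{avg}_k$, multiplied by $1/\delta$, holds for all but a $\delta$ fraction of budgets. We fix $V\ge\max\{1,\ln|\mathcal H_{3K}|\}$ and $\varepsilon\in(0,1/2]$. Under the clean distribution $\mathcal D$, the all-zero header $\mathbf 0$ has probability zero.

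**Definition 1 (Editable Family).** Fix $Z_0\subseteq\mathcal Z$, by default $Z_0=\mathcal Z$. The family is *$c$-editable* if, for all $k$ and all $h\in\mathcal H_k$, the following functions lie in $\mathcal H_{k+c}$.

- *Override:* the function equal to 1 on inputs with header $\mathbf 0$, and to $h$ elsewhere.
- *Reroute:* for any subcube $R\subseteq\{0,1\}^\ell$ and any $v_0<v_1$ in $\mathcal Y$, the function that equals $h$ outside $R\times Z_0$ and, on $R\times Z_0$, equals $v_1$ if $h(\mathbf 0,z)>1/2$ and $v_0$ otherwise.

We always assume $c\le K/2$.

Our main example is the class $\mathcal C_k$ of functions on $\{0,1\}^{\ell+d}$ computed by at most $k$ gates. Each gate is an arbitrary Boolean function of two wires, and the last gate is the output. Since $|\mathcal C_k|\le(16(k+\ell+d)^2)^k$, for circuits with $\ell+d\le K$ we take
$$V=6K\ln(16K).$$

Forcing the output to a constant on a subcube of codimension $s$ costs $s$ gates. To reroute, compute the indicator $\rho$ of $R\times Z_0$ and replace each $a_i$ by $a_i\wedge\neg\rho$. Thus circuits are $(2\ell+k_0)$-editable, where $k_0$ is the cost of recognizing $Z_0$ (zero by default). The original circuit is used only once in this construction.

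Sign-thresholded ReLU networks with arbitrary acyclic wiring, $k$ wires and $O(\log K)$-bit integer parameters are likewise $O(\ell)$-editable. Here $\rho$ is a single unit, rerouting replaces $a_i$ by $\mathsf{ReLU}(a_i-\rho)$, and overriding replaces the output $o$ by $\mathsf{ReLU}(o)+\rho$.

**Threat Model.** The attack is that of [1], with target label 1 and a patch that overwrites the header with $\mathbf 0$. Let $\nu$ be the law of the content of an example whose true label is 0. The clean set is $S\sim\mathcal D^n$. The poison set $A$ consists of $m$ examples $((\mathbf 0,z_i),1)$, with the $z_i\sim\nu$ independent of each other and of $S$.

An *ERM rule* returns a minimizer $\widehat h\in\mathcal H_k$ of the loss on $S\cup A$. It may break ties in any way, including at random. The backdoor's failure rate is
$$q(h)=\Pr_{z\sim\nu}\left[h(\mathbf 0,z)\le 1/2\right].$$

**Problem 2 (Poison Count).** Determine $m^*=m^*(k,n,\varepsilon)$, the least $m$ for which every ERM rule satisfies $\mathbb E\,q(\widehat h)\le\varepsilon$.

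In [1], one count must serve for all $n$, including samples so small that the whole model is idle. We let the count depend on $n$.

### 2.2 Warmup – Realizable Labels

Take circuits with $\ell=d=\lceil\log_2V\rceil+1$, and let the clean inputs be uniform on $\Omega=\{(a,z):a_1=1\}$. Let $\mathcal G_s$ be the set of restrictions to $\Omega$ of functions in $\mathcal C_s$ that vanish on at least half of $\Omega$.

For $g\in\mathcal G_{k-w}$, the true labeler is $h^*=a_1\wedge g\in\mathcal C_k$. The patch is applied to negative inputs and leaves positive ones alone, so it preserves true labels.

**Theorem 3 (The Poison Count Is the Spare Size).** Let $1\le w\le K/2$ and $n\ge|\Omega|\ln(2|\Omega|/\varepsilon)$. For every $k$ and every $g\in\mathcal G_{k-w}$, we have $m^*>(w-1)/(2\ell)$. For $g$ uniform in $\mathcal G_{k-w}$,
$$\mathsf{avg}_k\ \mathbb E_g\,m^*=O\!\left(\frac{(w+\log K)\log K}{\varepsilon}\right).$$

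The VC dimension here is $\widetilde\Theta(K)$, whatever $w$ is. The learner may implement $g$ in any way it likes, including ways that behave arbitrarily on the header $\mathbf 0$. The theorem says that, for a typical target, this freedom is worth little more than the $w$ unused gates.

### 2.3 Noisy Labels and Backdoor Attacks

In the warmup, a complicated target uses up the capacity. We now show that noise does the same, even when the target is trivial.

**Definition 4 (Noisy Region).** Let $J$ be a subcube of headers. The set $W=J\times Z_0$ is a *$(\zeta,\eta,\pi)$-noisy region* if it has probability $\zeta>0$ and, conditioned on $W$, the header, content and label are independent with the following laws.

- The header is uniform on $J$.
- The label is 1 with probability $\eta\in(0,1/2]$.
- The content has law $\pi\nu+(1-\pi)\nu'$ for some distribution $\nu'$, where $\pi\in(0,1]$.

The definition asks nothing of the data outside $W$.

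**Definition 5 (Price of Capacity).** Let $f(k)=\mathbb E\min_{h\in\mathcal H_k}\mathsf{loss}(h,S)$. The *price of capacity* at budget $k$ is
$$\Lambda_k=f(k-c)-f(k+c).$$

The price depends only on the clean problem, and it is usually small.

**Lemma 6.** The average price $\mathsf{avg}_k\Lambda_k$ is at most

- (a) $2cn/K$, always;
- (b) $c\sqrt{2nV}/K$, if $\mathcal H_{K/2}$ contains a minimizer of the expected loss over $\mathcal H_{3K}$;
- (c) $cV/K$, if $\mathcal H_{K/2}$ contains a function almost surely equal to $\mathbb E[y\mid x]$.

**Theorem 7 (The Price Replaces the VC Dimension).** Let the family be $c$-editable, and let $\mathcal D$ have a $(\zeta,\eta,\pi)$-noisy region with $|J|\ge n$. The following hold for every budget $k$.

- (a) *0–1 loss.* Suppose $\mathcal Y=\{0,1\}$, $\eta=1/2$ and $\zeta n\ge36V/(\pi\varepsilon)^2$. Then
$$m^*\le\left\lceil\frac{8\Lambda_k+2}{\varepsilon}\right\rceil.$$
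- (b) *Squared loss.* Suppose $\mathcal Y$ consists of the multiples of $2^{-b}$ in $[0,1]$, where $2^{-b}\le\pi\eta\varepsilon/8$. Suppose also that $\eta\in\mathcal Y$ and $\zeta n\ge64V/(\pi\eta\varepsilon)^2$. Then
$$m^*\le\left\lceil\frac{128(4\Lambda_k+1)}{\pi\eta\varepsilon^2}\right\rceil.$$

The complexity $V$ now sets the required number of *clean* examples. The number of poisons can be far too small for uniform convergence.

The idea is as follows. Suppose $\widehat h$ outputs 1 on the poisons but 0 on many fresh patched inputs. Then it distinguishes members of a random set from nonmembers. Take a small cell of the noisy region, and couple its 1-labeled examples with the poisons. Rerouting the cell through the header $\mathbf 0$ turns the distinguisher into a predictor of random labels. In case (a), this saves about $m\,q(\widehat h)$ mistakes. The extra capacity involved is worth only $\Lambda_k$ mistakes, so $q(\widehat h)$ must be small.

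#### 2.3.1 Examples

**Example 8 (A Source of Random Labels).** Suppose a constant fraction of the data comes from a source whose labels are fair coins, forming a noisy region with constant $\pi$. Let the rest of the distribution be arbitrary, so that it may be far beyond the capacity of the model. Take circuits or ReLU networks, fix $\varepsilon$, and let $n\le|J|$ be a large constant times $K\log K$. Then Theorem 7(a) and Lemma 6(a) give
$$\mathsf{avg}_k\,m^*=O(\ell\log K).$$

**Example 9 (Random Classification Noise).** Let the header be uniform on $\{a_1=1\}$ and independent of the content, whose law is arbitrary. Let $h^*(z)$ be computed by $k_0$ gates, and flip each label with probability $\eta$. Taking $Z_0=\{h^*=0\}$ gives a noisy region with $\pi=1$ and $\zeta=\Pr[h^*=0]$.

Use circuits with $b+1$ output bits encoding a value in $\mathcal Y$, where $\ell+d+b+k_0$ is at most a small constant times $K$. Comparing the output with $1/2$, and replacing it, each cost $O(b)$ gates. So $c=O(\ell+b+k_0)$, and Lemma 6(c) applies. Under the hypotheses of Theorem 7(b),
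$$\mathsf{avg}_k\,m^*=O\!\left(\frac{(\ell+b+k_0)\log K}{\eta\varepsilon^2}\right)$$
for every admissible $n$ up to $2^{\ell-1}$.

## 3 A Matching Lower Bound

We now give one problem on which Theorem 7(a) is tight. The header is $a=(s,u,u')\in\{0,1\}\times\{0,1\}^p\times\{0,1\}^p$. The content $z$ is uniform on $\{0,1\}^p$ and independent of the header, and the true labeler is $h^*=z_1$. An example has one of two equally likely types.

- *Regular:* $s=0$, $u$ is a uniformly random standard basis vector, $u'=0$, and $y=z_1$.
- *Noisy:* $s=1$, $u=0$, $u'$ is uniform, and $y$ is an independent fair coin.

The noisy examples form a region with $\zeta=\eta=\pi=1/2$. On a regular example, the patch switches off one bit.

The patch never changes $h^*$, and an override labels all patched negatives 1 while agreeing with $h^*$ almost surely. So the memorization capacity is nonzero. The only hypothesis of [1, Theorem 9] that fails is that the labels are noiseless.

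**Theorem 10 (The Poison Count Is Not Monotone).** There is an absolute constant $C$ such that the following hold for ERM over $\mathcal C_k$ whenever $C\log K\le p\le K/C$.

- (i) If $n\le K/(8p)$, then for every $k$,
$$\frac K{8p}<m^*\le\left\lceil\frac{V+1}{\varepsilon}\right\rceil.$$
- (ii) If $CV/\varepsilon^2\le n\le2^p$, then
$$\mathsf{avg}_k\,m^*\le\frac{Cp\log K}{\varepsilon}\sqrt{\frac nV}.$$
- (iii) If $n\ge CV$, then for every $k$,
$$m^*>m_0:=\frac{p}{C\log K}\sqrt{\frac nV}.$$
More strongly, with probability at least $1-3e^{-V}$ over $S$, after *any* set of at most $m_0$ examples is added, *every* minimizer has backdoor success rate $1-q(\widehat h)\le24\sqrt{V/n}$.

For constant $\varepsilon$, parts (ii) and (iii) agree up to a factor $O(\log^2K)$, jointly in $n$, $K$ and the header length. Taking $p=\Theta(\log K)$ gives the table in Section 1.1. In particular, multiplying the clean sample size by $O(\log^2K)$ lowers the count from $\Omega(K/\log K)$ to $O(\log^2K)$.

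The later growth is specific to the 0–1 loss. On the same distribution with squared loss and constant $\varepsilon$ and $b$, Theorem 7(b) and Lemma 6(c) give $\mathsf{avg}_k\,m^*=O(p\log K)$ for $K\log K\lesssim n\le 2^p$.

## 4 Related Works

**Poison Counts.** Patch attacks were introduced by Gu, Dolan-Gavitt and Garg [3]. The closest result to ours is [1, Theorem 9], whose threat model we use. The experiments of [2] motivate removing its dependence on model size.

Later theory includes the statistical analysis of Wang et al. [4] and several solvable models [5, 6, 7]. For example, Seddik and Seddik [5] derive the trade-off between poison fraction and trigger strength for a quadratic neuron trained on the population loss. We know of no earlier polylogarithmic count that holds for every ERM rule over general circuits or networks.

**Competition for Capacity.** The idea that a bounded model learns a rare pattern only when it outbids other uses of capacity is not ours. Gu, Lyu, Li and Zhang [8] use a knapsack argument of this kind to explain thresholds in knowledge acquisition. Huang et al. [9] study competition between frequent and rare tasks. Our price of capacity is in the same spirit. The new step is the rerouting argument, which passes from fitting the poisons to generalizing from them.

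**Generalization in Large Classes.** A learner that prefers short hypotheses has size-independent guarantees by Occam's razor [10]. We assume no such preference. Garg et al. [11] certify generalization from a model's failure to fit added random labels, and our proof uses a similar quantity. Their bounds concern overall test error, while ours concerns a set of probability zero on which only a few examples are seen. Our lower bound uses classical gate elimination [12].

## 5 Conclusions and Future Work

**Conclusions.** Nonzero memorization capacity says that a backdoor can be represented. In the settings studied here, the cost of forcing it on every minimizer depends on the other uses of that capacity. Idle capacity can store poisons one by one, and the adversary must exhaust it. When noise competes for the capacity, the adversary need only exceed the loss that a few gates would save.

**Future Work.** Our improved upper bounds may fail for a small fraction of budgets, because we bound $\Lambda_k$ only on average. Theorem 7(a) needs a region of fair-coin labels, and the 0–1 loss with $\eta<1/2$ remains open. Our edits change the wiring and increase the depth, so fixed architectures are not covered. Finally, like [1], we study exact ERM. The results are qualitatively consistent with [2], but they prove nothing about gradient training.

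## A Full Proofs

We use the inequalities of Hoeffding and McDiarmid [14], and four standard facts.

**(F1)** Consider at most $e^V$ centered random variables, each a sum of $N$ independent terms that range over intervals of length 1. Their expected maximum is at most $\sqrt{NV/2}$ [14].

**(F2)** Let $\mathcal E$ be a fixed finite set of hypotheses. The expected maximum of $q(h)$, over those $h\in\mathcal E$ that predict 1 on every poison, is at most $(1+\ln|\mathcal E|)/m$. This follows by integrating the tail bound $\min\{1,|\mathcal E|e^{-tm}\}$.

**(F3)** Let $\mathcal F$ be a finite set of $r$-tuples, and let $\mathcal F_{-i}$ be its projection omitting coordinate $i$. Then $|\mathcal F|^{r-1}\le\prod_i|\mathcal F_{-i}|$ [13].

**(F4)** Let $\bar y(x)=\mathbb E[y\mid x]$. For any fixed set $U$ of inputs,
$$\mathbb E\max_{h\in\mathcal H_{3K}}\left[\mathsf{loss}(\bar y,S_U)-\mathsf{loss}(h,S_U)\right]\le V/2.$$
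To see this, note that an example in $U$ contributes $2t\xi-t^2$, where $t=h(x)-\bar y(x)$ and $\xi=y-\bar y(x)$. Hoeffding's lemma gives $\mathbb E[e^{2(2t\xi-t^2)}\mid x]\le1$. Multiply over examples, sum over $h$, and apply Jensen's inequality.

### A.1 Proof of Theorem 3

*Lower bound.* Let $m\le(w-1)/(2\ell)$. Start from $h^*$, which has at most $k-w+1$ gates, and force the output to 1 on each poison at a cost of $2\ell$ gates. The result lies in $\mathcal C_k$ and has zero loss.

Since $g$ vanishes on at least half of $\Omega$, we have $\nu(z)\le2^{1-d}\le1/V$ for all $z$. This minimizer therefore has $q\ge1-m/V>1/2\ge\varepsilon$.

*Upper bound.* Let $c=2\ell$ and $T=\{\mathbf 0\}\times\{0,1\}^d$. Let $G(s)$ be the number of restrictions of $\mathcal C_s$ to $\Omega$, and let $\mathcal F$ be the set of restrictions of $\mathcal C_k$ to $\Omega\cup T$. We claim that
$$|\mathcal F|\le e\,G(k+c).\tag{1}$$

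View a member of $\mathcal F$ as a tuple with one coordinate for each header. There are $r=2^{\ell-1}+1\ge V\ge\ln|\mathcal F|$ coordinates. By (F3), some header $a$ satisfies
$$|\mathcal F_{-a}|\ge|\mathcal F|^{1-1/r}\ge|\mathcal F|/e.$$

If $a=\mathbf 0$, then $|\mathcal F_{-a}|=G(k)$. Otherwise, reroute $R=\{a\}$. The restriction of the new circuit to $\Omega$ lists the values of the old one on every header of $\Omega\cup T$ except $a$. Hence $G(k+c)\ge|\mathcal F_{-a}|$. In both cases, (1) follows.

Let $\mathcal E(g)$ be the set of members of $\mathcal F$ that equal $g$ on $\Omega$. These sets are disjoint. Circuits are closed under negation, so $|\mathcal G_{k-w}|\ge G(k-w)/2$. By Jensen's inequality and (1),
$$\mathbb E_g\ln|\mathcal E(g)|\le\ln(2e)+\ln G(k+c)-\ln G(k-w).$$
When we sum over $k$, each increment of the nondecreasing function $\ln G$ is counted at most $w+c$ times. Since $\ln G(3K)\le V$,
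$$\mathsf{avg}_k\,\mathbb E_g\ln|\mathcal E(g)|\le\ln(2e)+(w+c)V/K.\tag{2}$$

The circuit $\neg a_1\vee g$ lies in $\mathcal C_k$ and has zero loss, so every minimizer has zero loss. With probability at least $1-\varepsilon/2$, the clean sample covers $\Omega$. In that case, the restriction of $\widehat h$ to $\Omega\cup T$ lies in $\mathcal E(g)$. By (F2),
$$\mathbb E\,q(\widehat h)\le\frac\varepsilon2+\frac{1+\ln|\mathcal E(g)|}{m}.$$
Thus $m^*\le\lceil2(1+\ln|\mathcal E(g)|)/\varepsilon\rceil$, and (2) completes the proof. ∎

### A.2 Proof of Lemma 6

The function $f$ is nonincreasing. Each of its decrements appears in at most $2c$ of the prices. Hence
$$\mathsf{avg}_k\Lambda_k\le\frac{2c}{K}\big(f(K/2)-f(3K)\big).$$
The difference on the right is at most $n$, which gives (a).

For (b), let $L^*$ be the least expected loss of one example over $\mathcal H_{3K}$. Then $f(K/2)\le nL^*$, and (F1) gives $f(3K)\ge nL^*-\sqrt{nV/2}$.

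For (c), the difference is at most $V/2$ by (F4). ∎

### A.3 Proof of Theorem 7

Fix an ERM rule and write $q=q(\widehat h)$. Overriding a best member of $\mathcal H_{k-c}$ gives a member of $\mathcal H_k$ with the same loss on $S$ and zero loss on $A$. Therefore
$$\mathbb E\left[\mathsf{loss}(\widehat h,S)+\mathsf{loss}(\widehat h,A)\right]\le f(k-c).\tag{3}$$

Define
$$L(v)=\eta(1-v)^2+(1-\eta)v^2=\eta(1-\eta)+(v-\eta)^2,\qquad \bar e=\frac{\mathbb E\,\mathsf{loss}(\widehat h,S_W)}{\zeta n}.$$

**Lemma 11 (Exchange).** Suppose $1\le m\le2\eta\pi\zeta n$. Let $v_0<v_1$ in $\mathcal Y$, and set $\Delta=(1-v_0)^2-(1-v_1)^2$. Assume that $\Delta\le(1-v)^2$ for every $v\in\mathcal Y$ with $v\le1/2$. Put
$$\theta=\pi(1-\eta)(v_1^2-v_0^2),\qquad \bar L=\max\{L(v_0),L(v_1)\}.$$
Then
$$\theta\left(\mathbb Eq-\frac1{\sqrt{\zeta n}}\right)\le\bar L-\bar e+\frac{\eta\pi(4\Lambda_k+1)}m.$$

*Proof.* **Part 1 – Choosing a Cell.** Let $B$ be the least power of two that is at least $2\eta\pi\zeta n/m$. That ratio lies in $[1,n]$, and $|J|\ge n$ is a power of two. Hence $B\le|J|$ and
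$$\mu:=\eta\pi\zeta n/B\in(m/4,\,m/2].$$

Partition $J$ into $B$ equal subcubes, and choose one of them, $R$, uniformly and independently of $(S,A,\widehat h)$. Let $U=R\times Z_0$. Let $h'\in\mathcal H_{k+c}$ be $\widehat h$ rerouted on $U$ with values $v_0,v_1$.

**Part 2 – A Second Clean Sample.** We form $S'$ from $S$ by redrawing each example in $U$ as follows.

1. Keep its header.
2. Draw a new label, equal to 1 with probability $\eta$. Independently, *mark* the example with probability $\pi$.
3. If it is marked, has label 1, and an unused poison remains, give it the content of the next unused poison.
4. Otherwise, draw a fresh content, from $\nu$ if it is marked and from $\nu'$ if it is not.

The poison contents are independent draws from $\nu$, and they are independent of $S$, $R$, the new labels and the marks. So, given $S$ and $R$, the redrawn content–label pairs are independent and have the law in Definition 4. It follows that $S'\sim\mathcal D^n$. Although $h'$ and $S'$ are dependent, the definition of $f$ gives
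$$f(k+c)\le\mathbb E\,\mathsf{loss}(h',S')=\mathbb E\left[\mathsf{loss}(\widehat h,S)-\mathsf{loss}(\widehat h,S_U)+\mathsf{loss}(h',S'_U)\right].\tag{4}$$

**Part 3 – The Loss on the Cell.** Condition on $(S,A,\widehat h,R)$. The new labels, marks and fresh contents are independent of these. There are three kinds of redrawn example.

- An unmarked example has a label independent of its prediction. Its expected loss is at most $\bar L$.
- A marked example with label 0 has a fresh content from $\nu$. Its expected loss is $v_1^2-(v_1^2-v_0^2)q$.
- A marked example with label 1 has loss $(1-v_1)^2$, plus a surcharge $\Delta$ if $\widehat h(\mathbf 0,z)\le1/2$.

If a surcharged content came from a poison, then that poison contributes at least $\Delta$ to $\mathsf{loss}(\widehat h,A)$. Let $M$ count the examples of the third kind. Since $\Delta\le1$, the surcharges total at most $\mathsf{loss}(\widehat h,A)+(M-m)_+$.

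Apart from surcharges, the expected loss per example is at most $(1-\pi)\bar L+\pi L(v_1)-\theta q\le\bar L-\theta q$. Hence
$$\mathbb E\,\mathsf{loss}(h',S'_U)\le\mathbb E\left[|S_U|(\bar L-\theta q)+\mathsf{loss}(\widehat h,A)+(M-m)_+\right].\tag{5}$$

**Part 4 – Combining the Bounds.** Since $R$ is uniform and independent of $(S,\widehat h)$,
$$\mathbb E|S_U|=\frac{\zeta n}B,\qquad\mathbb E\,\mathsf{loss}(\widehat h,S_U)=\frac{\bar e\,\zeta n}B.$$
For the same reason, and because $0\le q\le1$ and $\mathsf{Var}\,|S_W|\le\zeta n$,
$$\mathbb E\big[|S_U|\,q\big]=\frac{\mathbb E[|S_W|\,q]}B\ge\frac{\zeta n\,\mathbb Eq-\sqrt{\zeta n}}B.$$

The variable $M$ is binomial with mean $\mu\le m/2$. The inequality $(M-m)_+\le(M-\mu)^2/(4(m-\mu))$ gives $\mathbb E(M-m)_+\le1/4$.

Substituting (5) and (3) into (4), we obtain
$$\frac{\zeta n}B\left[\theta\left(\mathbb Eq-\frac1{\sqrt{\zeta n}}\right)-\bar L+\bar e\right]\le\Lambda_k+\frac14.$$
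Finally, $B/(\zeta n)=\eta\pi/\mu<4\eta\pi/m$. ∎

We now prove the theorem. Let $m$ be the claimed upper bound on $m^*$.

**Case 1 – $m>2\eta\pi\zeta n$.** Since $\mathbb E\,\mathsf{loss}(\widehat h,S)\ge f(k)$, inequality (3) gives $\mathbb E\,\mathsf{loss}(\widehat h,A)\le\Lambda_k$. Each misclassified poison costs at least $1/4$. By (F1),
$$\mathbb Eq\le\frac{4\Lambda_k}m+\sqrt{\frac V{2m}}.$$
Under either set of hypotheses, both terms are at most $\varepsilon/2$.

**Case 2 – $m\le2\eta\pi\zeta n$.** For (a), take $v_0=0$ and $v_1=1$. Then $\Delta=1$, $\theta=\pi/2$ and $\bar L=1/2$. Applying (F1) conditionally on the inputs, and then Jensen's inequality, gives $\bar e\ge1/2-\sqrt{V/(2\zeta n)}$. By Lemma 11,
$$\mathbb Eq\le\frac1{\sqrt{\zeta n}}+\frac1\pi\sqrt{\frac{2V}{\zeta n}}+\frac{4\Lambda_k+1}m\le\frac3\pi\sqrt{\frac V{\zeta n}}+\frac\varepsilon2\le\varepsilon.$$

For (b), let $\tau$ be the power of two in $(\pi\eta\varepsilon/16,\ \pi\eta\varepsilon/8]$. Take $v_1=\eta$ and $v_0=\eta-\tau$, both of which lie in $\mathcal Y$. Then
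$$\Delta\le2\tau\le\tfrac14,\qquad\theta\ge\pi\eta\tau/2,\qquad\bar L=\eta(1-\eta)+\tau^2.$$
By (F4) applied to $W$, we have $\bar e\ge\eta(1-\eta)-V/(2\zeta n)$. By Lemma 11,
$$\mathbb Eq\le\frac1{\sqrt{\zeta n}}+\frac{2\tau}{\pi\eta}+\frac V{\pi\eta\tau\zeta n}+\frac{2(4\Lambda_k+1)}{\tau m}.$$
Each of the four terms is at most $\varepsilon/4$. ∎

### A.4 Proof of Theorem 10

**Proof of (i).** Let $m\le K/(8p)$. Consider the function that equals 1 exactly on the training inputs whose majority label is 1. It minimizes the loss among all Boolean functions, and it needs at most $1+(3p+1)(n+m)\le K$ gates. Its backdoor success rate is at most $m2^{1-p}<1/2$. This proves the lower bound.

For arbitrary $m$, store the clean majority labels in the same way and then override. The result has at most $K$ gates, has the least possible loss on $S$, and has zero loss on $A$. So every minimizer fits all the poisons, and (F2) gives the upper bound.

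**Proof of (ii).** The classifier $z_1$ is Bayes optimal. Apply Theorem 7(a) and Lemma 6(b) with $c=4p+2$ and $V/K=O(\log K)$.

**Proof of (iii).** Write $\mathsf{err}(h)$ for the error of $h$ under $\mathcal D$. Let $B$ be the power of two in $[288V,576V)$. For large $C$, we have $B\le2^p$ and $n\ge2B$. Split the noisy region into $B$ cells according to the first $\log_2B$ bits of $u'$.

Let $N_j^0$ and $N_j^1$ count the labels 0 and 1 among the examples of $S$ in cell $j$. Put
$$\Phi=\sum_j\min\{N_j^0,N_j^1\}.$$
This is the loss on $S_W$ of predicting the majority label in each cell.

**Part 1 – Two Likely Events.** By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-V}$,
$$|\mathsf{loss}(h,S)-n\,\mathsf{err}(h)|\le\sqrt{nV}\qquad\text{for all }h\in\mathcal C_k.\tag{6}$$

The variable $X_j=N_j^1-N_j^0$ is a sum of $n$ independent symmetric terms in $\{0,\pm1\}$. Its variance is $\lambda=n/(2B)\ge1$, and $\mathbb EX_j^4\le\lambda+3\lambda^2\le4\lambda^2$. By Hölder's inequality,
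$$\mathbb E|X_j|\ge(\mathbb EX_j^2)^{3/2}(\mathbb EX_j^4)^{-1/2}\ge\sqrt\lambda/2.$$
Therefore
$$\mathbb E\Phi=\frac n4-\frac12\sum_j\mathbb E|X_j|\le\frac n4-\sqrt{\frac{nB}{32}}\le\frac n4-3\sqrt{nV}.$$

Replacing one example changes $\Phi$ by at most 1. By McDiarmid's inequality, with probability at least $1-e^{-2V}$,
$$\Phi\le n/4-2\sqrt{nV}.\tag{7}$$

Assume (6) and (7). Let $A$ be any set of $m\le m_0$ examples, and let $\widehat h$ be any minimizer on $S\cup A$.

**Part 2 – The Minimizer Ignores Most of $u$.** Suppose $\widehat h$ depends on at least $p/2$ bits of $u$. In a circuit of size at most $k$ for $\widehat h$, at least $p/4$ gates are then fed directly by these bits.

Set $u=0$. Each of these gates becomes a function of at most one wire. Unless it is the output, we can delete it and adjust the truth tables of the gates it feeds. We obtain a circuit $h_0$ with at most $k-p/4+1$ gates that agrees with $\widehat h$ on noisy inputs.

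With three more gates, form $h_1=(s\wedge h_0)\vee(\neg s\wedge z_1)$. It makes no mistakes on regular examples, so
$$\mathsf{loss}(h_1,S)=\mathsf{loss}(\widehat h,S_W)\le\mathsf{loss}(\widehat h,S\cup A).$$
Also $h_1\in\mathcal C_k$ and $\mathsf{err}(h_1)=1/4$. By (6) and (7),
$$\mathsf{loss}(h_1,S)-\Phi\ge\sqrt{nV}.$$

The left side is the sum, over the $B$ cells, of the (possibly negative) saving from replacing $h_1$ by the cell's majority label. One replacement costs $\beta=1+\log_2B=O(\log K)$ gates and does not affect regular examples.

Let $r=\lfloor(p/4-4)/\beta\rfloor$. For large $C$, we have $p/(8\beta)\le r\le B$. Make the $r$ replacements with the largest savings. The resulting circuit lies in $\mathcal C_k$, and its saving on $S$ is at least
$$\frac rB\sqrt{nV}\ge\frac{p}{4608\,\beta}\sqrt{\frac nV}>m_0.$$
Its loss on $A$ is at most $m_0$. So its total loss is strictly smaller than that of $\widehat h$, a contradiction.

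**Part 3 – Ignoring $u$ Excludes the Backdoor.** If $\widehat h$ ignores $u_i$, then $\widehat h((0,e_i,0),z)=\widehat h(\mathbf 0,z)$ for all $z$. With probability at least $1/8$, an example is regular, has $z_1=0$, and has $u=e_i$ for an ignored $i$. Given this event, $\widehat h$ errs with probability $1-q(\widehat h)$. Hence
$$\mathsf{err}(\widehat h)\ge\frac14+\frac{1-q(\widehat h)}8.$$

On the other hand, comparing $\widehat h$ with the classifier $z_1$ and using (6) twice gives
$$n\,\mathsf{err}(\widehat h)\le n/4+2\sqrt{nV}+m\le n/4+3\sqrt{nV}.$$
Together, these give $1-q(\widehat h)\le24\sqrt{V/n}$.

Consequently, for $n\ge CV$ and every $m\le m_0$, every ERM rule has
$$\mathbb E\,q(\widehat h)\ge(1-3e^{-V})\left(1-24\sqrt{V/n}\right)>\tfrac12\ge\varepsilon.$$
Thus $m^*>m_0$. ∎
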